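# Quadratic and Jacobi type conditions for singular extremals with rough dependence on time

Claude

*Autonomous unpublished manuscript*

**Abstract:** In optimal control problems linear in the control, positivity of the second variation with respect to the Goh order is sufficient for a weak minimum when the coefficients are Lipschitz in time. We find exactly how much regularity in time this condition needs, for data three times differentiable in the state. If the control is scalar or the control fields commute, the exact class is an interpolation space containing all functions of bounded 3/2-variation, and the critical Hölder exponent is 2/3. In this case the Pontryagin and the bounded strong minima have two strictly smaller exact classes. For noncommuting fields the exact class for the weak minimum is $H^1$. We also consider coefficients that are Lipschitz combinations of signals admitting no linear relation of bounded variation. The second variation then has the same sign as a form with Lipschitz coefficients and more controls, which leads to Jacobi type conditions when the multipliers are unique.

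**Keywords:** singular extremal, Goh transformation, order of minimum, $p$-variation, conjugate point

## 1. Quadratic order conditions and regularity in time

### 1.1. The problem and the question

We study Problem A of Dmitruk (2008), with the time interval scaled to $[0,1]$:

$$\dot x=f(t,x)+\sum_{i=1}^r F_i(t,x)\,u_i, \tag{1}$$

$$\eta_j(p)=0,\qquad \varphi_i(p)\le 0\quad (i\ge1),\qquad J=\varphi_0(p)\to\min. \tag{2}$$

Here $x\in\mathbb R^n$, $u\in L_\infty^r$, $p=(x(0),x(1))$, and the constraints are finite in number. A *process* is a solution $w=(x,u)$ of (1). We omit the constraint $u\in U(t)$, since restoring it cannot destroy a minimum.

Fix an admissible process. After a shift of $x$ and $u$ it is $w=0$, so that $f(t,0)=0$. We may take all $\varphi_i(0)=0$. Our standing assumption is the following.

**(S)** The functions $\varphi_i,\eta_j$ are of class $C^3$. The fields $f,F_i$ are measurable in $t$ and $C^3$ in $x$. They and their $x$-derivatives up to order three are bounded for $t\in[0,1]$ and $x$ near zero.

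The basic sufficient condition for a singular extremal is positivity of the second variation with respect to an order $\gamma$ built from the primitive of the control. For the weak minimum it is due to Dmitruk (1977), and for the Pontryagin minimum see Dmitruk (1987, 1988). Later work covers bang-singular extremals (Aronna et al., 2012), partially affine problems (Aronna, 2018) and strong minima (Chittaro, Stefani, 2016).

These results rest on the transformation of Goh (1966), which differentiates the coefficients in $t$. The condition itself contains no such derivative. In Dmitruk (2008) it is stated, as Theorem 1(b), for data merely continuous in $t$. Lipschitz continuity first appears in Section 1.3 of that paper, on the way to the Jacobi conditions.

This raises two questions. *How regular in time must the data be for the sufficient condition to be true? And what becomes of the conjugate point when the Goh transformation is not available?*

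We answer the first question exactly, and the second for a class of nowhere regular coefficients. All earlier sufficiency proofs for the order $\gamma$ that we know use coefficients at least Lipschitz along the trajectory. On the second question, the closest works are the existence criteria for nonnegativity of Jacobson, Speyer (1971) and Clements, Anderson (1978), and the Jacobi curves of Agrachev, Beschastnyi (2020). Those curves are defined in general as limits over finite-dimensional spaces of variations, and differential equations for them are derived in the piecewise analytic case.

### 1.2. The quadratic condition and three types of minimum

Put

$$A=f_x(t,0),\qquad B_i=F_i(t,0),\qquad D_i=F_{i,x}(t,0),\qquad E_i=F_{i,xx}(t,0), \tag{3}$$

and let $B$ be the matrix with columns $B_i$. Let $\Lambda$ be the set of multipliers $\lambda=(\alpha,\beta,\psi)$ with $\alpha_i\ge0$ and $\sum\alpha_i+\sum|\beta_j|=1$ such that, for $l=\sum\alpha_i\varphi_i+\sum\beta_j\eta_j$,

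$$\dot\psi=-\psi A,\qquad \psi(0)=l_{x_0}(0),\qquad \psi(1)=-l_{x_1}(0),\qquad \psi B=0. \tag{4}$$

We assume $\Lambda\ne\emptyset$. Neither uniqueness nor normality is required in Sections 1 and 2. The critical cone $K$ consists of the solutions $\bar w=(\bar x,\bar u)$ of

$$\dot{\bar x}=A\bar x+B\bar u \tag{5}$$

with $\eta_j'\bar p=0$ and $\varphi_i'\bar p\le0$ for $i\ge0$. The second variation and the order are

$$\Omega_\lambda(\bar w)=l''(\bar p,\bar p)-\int_0^1\psi\Big(f_{xx}(\bar x,\bar x)+2\sum_i D_i\bar x\,\bar u_i\Big)dt, \tag{6}$$

$$\gamma(w)=|x(0)|^2+|y(1)|^2+\int_0^1|y|^2dt,\qquad y(t)=\int_0^tu\,d\tau. \tag{7}$$

The condition under study is that, for some $a>0$,

$$\max_{\lambda\in\Lambda}\Omega_\lambda(\bar w)\ge a\,\gamma(\bar w)\qquad\text{for all }\bar w\in K. \tag{8}$$

Consider sequences of nonzero processes with $\|x\|_C\to0$ and $\|u\|_\infty$ bounded. We suppress the index of the sequence. Such a sequence is called

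- *weak* if $\|u\|_\infty\to0$;
- *Pontryagin* if $\|u\|_1\to0$;
- *bounded strong* if $\|y\|_C\to0$, so that $y$ is counted among the states.

The zero process is a minimum of a given type if no sequence of that type consists of admissible processes with $J<0$. Set $\sigma(w)=\sum_{i\ge0}\varphi_i(p)^++\sum|\eta_j(p)|$. The minimum is strict if, along every sequence of the given type, eventually

$$\sigma(w)\ge\frac a4\,\gamma(w). \tag{9}$$

### 1.3. The exact classes

For $W\in L_\infty[0,1]$, $\varepsilon>0$ and $0<\delta\le1$, define

$$k_W(\varepsilon,\delta)=\inf_{S\in H^1}\Big\{\frac1\varepsilon\sup_{|I|\le\delta}\int_I|W-S|\,dt+\sqrt\varepsilon\,\|\dot S\|_2\Big\}, \tag{10}$$

where $I$ runs over measurable subsets of $[0,1]$. To each type of minimum we assign a class of bounded functions.

| Type of minimum | Class | Defining property |
|---|---|---|
| weak | $\mathcal G_w$ | $\sup_\varepsilon k_W(\varepsilon,1)<\infty$ |
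| Pontryagin | $\mathcal G_\Pi$ | $\sup_\varepsilon k_W(\varepsilon,\delta)\to0$ as $\delta\to0$ |
| bounded strong | $\mathcal G_s$ | $k_W(\varepsilon,1)\to0$ as $\varepsilon\to0$ |

Thus $\mathcal G_w$ consists of the bounded elements of the real interpolation space $(L_1,H^1)_{2/3,\infty}$.

We say that the control fields *commute to first order* if the brackets $b_{ij}=F_{i,x}F_j-F_{j,x}F_i$ satisfy

$$b_{ij}(t,0)=0,\qquad \partial_xb_{ij}(t,0)=0\qquad\text{for a.e. }t. \tag{11}$$

This always holds for $r=1$.

**THEOREM 1** *Fix one of the three types of minimum, and let $\mathcal G$ be its class.*

*a) Assume (S) and (11), and let all entries of $B_i,D_i,E_i$ belong to $\mathcal G$. Then (8) implies (9), and hence a strict minimum of this type.*

*b) Let $W\in L_\infty\setminus\mathcal G$. In the problem with scalar control*

$$\begin{gathered}\dot x_1=u,\qquad \dot x_2=W(t)u,\qquad \dot x_3=x_1^2,\qquad x(0)=0,\\ J=x_3(1)+x_1(1)^2-x_2(1)^3\to\min,\end{gathered} \tag{12}$$

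*the zero process has a unique multiplier and satisfies (8), but it is not a minimum of this type.*

This is the sense in which the classes are exact: a function may be admitted as a coefficient in all problems if and only if it belongs to $\mathcal G$. No regularity in $t$ is needed for the drift.

To describe the classes, put $W_\alpha(t)=\sum_{j\ge1}2^{-\alpha j}\cos(2\pi2^jt)$. For $0<\alpha<1$ this Weierstrass function is $\alpha$-Hölder, and hence has bounded $1/\alpha$-variation.

**LEMMA 1** *a) If $V=\sup\big(\sum|W(t_{j+1})-W(t_j)|^{3/2}\big)^{2/3}$ is finite, the supremum being taken over all partitions, then $W\in\mathcal G_w$.*

*b) Every $2/3$-Hölder function is in $\mathcal G_\Pi$. Every $H^1$ function, and every $\alpha$-Hölder function with $\alpha>2/3$, is in $\mathcal G_s$.*

*c) $W_\alpha\notin\mathcal G_w$ for $\alpha<2/3$, and $W_{2/3}\notin\mathcal G_s$.*

*d) $\mathcal G_s\subset\mathcal G_\Pi\subset\mathcal G_w$, and both inclusions are strict even among continuous functions.*

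In particular, continuity in $t$ is not enough for Theorem 1(b) of Dmitruk (2008). Also, for Lipschitz data and scalar control, (8) gives the weak and the Pontryagin minima at once. For continuous data it can give the first while the second fails.

Now drop (11). Write

$$B=\sum_{j=0}^qW_j(t)B^j(t),\qquad D_i=\sum_{j=0}^qW_j(t)D_i^j(t),\qquad W_0=1, \tag{13}$$

with Lipschitz matrices $B^j,D_i^j$ and bounded measurable scalar *signals* $W_j$. This is always possible, since the entries themselves can serve as signals. Define

$$\begin{gathered}Y_j(t)=\int_0^tW_ju\,d\tau,\qquad Y=(Y_0,\dots,Y_q),\\ \hat\gamma(w)=|x(0)|^2+|Y(1)|^2+\int_0^1|Y|^2dt.\end{gathered} \tag{14}$$

**THEOREM 2** *a) Assume (S). If (8) holds with $\hat\gamma$ in place of $\gamma$, the zero process is a strict weak minimum. If the entries of $B_i,D_i$ belong to $H^1$, then (8) itself is sufficient.*

*b) Let $W\in L_\infty\setminus H^1$. In the problem with two controls*

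$$\begin{gathered}\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=x_1u_2,\quad \dot x_4=W(t)u_1,\quad \dot x_5=x_1^2+x_2^2,\\ x(0)=0,\qquad J=x_5(1)+x_1(1)^2+x_2(1)^2-x_3(1)x_4(1)\to\min,\end{gathered} \tag{15}$$

*the zero process has a unique multiplier and satisfies (8), but it is not a weak minimum.*

The order $\hat\gamma$ is close in spirit to the norm of the linearized state used by Casas (2012) for partial differential equations. For noncommuting fields we treat only the weak minimum. The Pontryagin minimum then requires a condition on the third variation even for smooth data (Dmitruk, 1987, 1988).

## 2. Sufficiency without differentiation in time

### 2.1. A dual description of the classes

For a scalar control $v$ write $y_v(t)=\int_0^tv\,d\tau$.

**LEMMA 2** *For every $W\in L_\infty$,*

$$\varepsilon\,k_W(\varepsilon,\delta)=\max\Big\{\int_0^1Wv\,dt:\ |v|\le1,\ \|v\|_1\le\delta,\ y_v(1)=0,\ \|y_v\|_2^2\le\varepsilon^3\Big\}. \tag{16}$$

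*Proof.* The set $\mathcal V=\{|v|\le1,\ \|v\|_1\le\delta\}$ is convex and weakly compact in $L_2$, and $\max_{\mathcal V}\int gv=\sup_{|I|\le\delta}\int_I|g|$. By the minimax theorem (Sion, 1958),

$$\varepsilon k_W=\max_{v\in\mathcal V}\ \inf_{S\in H^1}\Big\{\int Wv-S(1)y_v(1)+\int\dot Sy_v+\varepsilon^{3/2}\|\dot S\|_2\Big\}.$$

The infimum equals $\int Wv$ if $y_v(1)=0$ and $\|y_v\|_2\le\varepsilon^{3/2}$. Otherwise it equals $-\infty$. ∎

*Proof of Lemma 1.* a) Take $v$ as in (16), put $y=y_v$, and fix $\tau>0$. Define a finite partition by

$$t_0=0,\qquad t_{j+1}=\min\{1,\ t_j+(|y(t_j)|+\tau)/2\}.$$

Let $I_j=[t_j,t_{j+1}]$ have length $\ell_j$. Since $|\dot y|\le1$, we have $|y|+\tau\ge\ell_j$ on $I_j$, so $\sum\ell_j^3\le\int(|y|+\tau)^2$. Also $|y(t_{j+1})|\le3\ell_j$; on the last interval this follows from $y(1)=0$. Summation by parts gives

$$\int Wv=\sum_j\int_{I_j}(W-W(t_j))v-\sum_j\big(W(t_{j+1})-W(t_j)\big)y(t_{j+1}).$$

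By Hölder's inequality,

$$\int Wv\le4\sum_j\ell_j\operatorname{osc}_{I_j}W\le4V\Big(\int(|y|+\tau)^2\Big)^{1/3}.$$

Letting $\tau\to0$, we obtain $k_W(\varepsilon,1)\le4V$.

b) For $W\in H^1$ take $S=W$. Let $W$ be $\alpha$-Hölder with constant $L$, extended as a constant for $t\ge1$. Let $S(t)$ be its mean over $[t,t+h]$. Then $|W-S|\le Lh^\alpha$ and $|\dot S|\le Lh^{\alpha-1}$. The choice $h=\varepsilon^{3/2}/\delta$ gives

$$k_W(\varepsilon,\delta)\le2L\,\delta^{1-\alpha}\varepsilon^{(3\alpha-2)/2}.$$

c) In (16) take $v=\cos(2\pi2^jt)$ and $\varepsilon=2^{-2j/3}$. Then $k_{W_\alpha}(\varepsilon,1)\ge\frac12\,2^{(2/3-\alpha)j}$.

d) The inclusions follow from

$$\delta\,k_W(\varepsilon,1)\le k_W(\varepsilon,\delta)\le\min\{k_W(\varepsilon,1),\ \delta\|W\|_\infty/\varepsilon\}.$$

The first is strict because of $W_{2/3}$. For the second, put $W(0)=0$ and

$$W(t)=4^{-j}\sin(2\pi16^jt)\quad\text{on }[2^{-j},2^{1-j}],\qquad j\ge1.$$

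This function is continuous. For $8^{-i-1}<\varepsilon\le8^{-i}$, let $S=W$ on $[2^{-i},1]$ and $S=0$ elsewhere. Then $\|W-S\|_1=O(\varepsilon)$ and $\|\dot S\|_2^2=O(1/\varepsilon)$. For $\varepsilon>1$ take $S=0$. Thus $W\in\mathcal G_w$.

On the other hand, take $v=\sin(2\pi16^jt)$ on the $j$-th interval and $v=0$ elsewhere. By (16), $k_W(8^{-j},2^{-j})\ge1/2$, so $W\notin\mathcal G_\Pi$. ∎

### 2.2. The classes cannot be enlarged

In both (12) and (15) the right endpoint is free and $A=0$. Hence the multiplier is unique, $\alpha_0>0$, and $\psi=(0,\dots,0,-\alpha_0)$. On $K$ we have $\Omega=2\alpha_0\gamma$; in (15) this uses $\bar x_3\equiv0$. So (8) holds.

*Proof of Theorem 1(b).* For admissible processes, $J=\gamma-(\int Wu)^3$. Let $v$ be a maximizer in (16), write $k=k_W(\varepsilon,\delta)$, and suppose $k>0$. For $u=2k^{-3}v$ we get

$$J\le4k^{-6}\varepsilon^3-8k^{-6}\varepsilon^3<0.$$

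If $W\notin\mathcal G_w$, choose $\delta=1$ and a sequence of $\varepsilon$ with $k\to\infty$. Then $\|u\|_\infty\to0$.

If $W\notin\mathcal G_\Pi$, choose $\delta\to0$ and $\varepsilon$ so that $k$ stays away from zero. Then $u$ is bounded and $\|u\|_1\to0$.

If $W\notin\mathcal G_s$, choose $\delta=1$ and $\varepsilon\to0$ so that $k$ stays away from zero. Then $u$ is bounded and $\|y\|_2\to0$, hence $\|y\|_C\to0$.

In each case $u\to0$ weakly-$*$, so $\|x\|_C\to0$. ∎

*Proof of Theorem 2(b).* Fix $\rho$ with $0<|\rho|\le1$. Since $W\notin H^1$, there is $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$ and $L:=\int W\dot\phi>32/\rho^2$. For large $\omega\in2\pi\mathbb N$ take

$$u_1=\dot\phi/\omega+\rho\cos\omega t,\qquad u_2=\rho\sin\omega t.$$

Choose the sign of $\rho$, depending on $\omega$, so that $\rho\int W\cos\omega t\,dt\ge0$. Then

$$x_4(1)\ge\frac L\omega,\qquad x_3(1)=\frac{\rho^2/2+o(1)}{\omega}\ge\frac{\rho^2}{4\omega},\qquad \gamma\le\frac8{\omega^2}.$$

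Therefore $J=\gamma-x_3(1)x_4(1)<0$. Since $\|u\|_\infty\le2|\rho|$ for large $\omega$, and $|\rho|$ is arbitrarily small, there is no weak minimum. ∎

**REMARK 1** With only $C^2$ data, $H^1$ cannot be weakened even for scalar control. Let $W\notin H^1$. By scaling, choose controls $v_j$ with $\|v_j\|_\infty\to0$ such that $s_j=\int Wv_j$ satisfy $0<s_{j+1}<s_j/4$ and the orders satisfy $\gamma_j=o(s_j^2)$. Take $\chi\in C_c^\infty(1/2,2)$ with $\chi(1)=1$. The function $\sum2\gamma_j\chi(s/s_j)$ is $C^2$ and has zero 2-jet at $s=0$. Using it in place of the cube in (12) gives $J=-\gamma_j$ at $v_j$.

### 2.3. Expansion of the Lagrange function

Consider a sequence of nonzero processes with $\|x\|_C\to0$ and bounded controls. The symbols $\lesssim$, $O$, $o$ refer to this sequence and are uniform in $\lambda\in\Lambda$. Note that the functions $\psi$ are uniformly bounded and uniformly Lipschitz.

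Let $\bar w=(\bar x,u)$ solve (5) with $\bar x(0)=x(0)$, and put $e=x-\bar x$. Both $\gamma$ and $\hat\gamma$ take equal values at $w$ and $\bar w$, and

$$\dot e=Ae+\sum_iD_ix\,u_i+O(|x|^2),\qquad e(0)=0. \tag{17}$$

Define

$$\zeta(t)=\int_t^1\sum_i\psi D_iu_i\,d\tau,\qquad z=(x,\zeta),\qquad T_i(t,z)=\tfrac12\psi E_i(x,x)+\zeta D_ix. \tag{18}$$

The next lemma follows the general scheme of Levitin, Milyutin, Osmolovskii (1978). It does not require $\Omega_\lambda$ to be continuous with respect to the order, a property that can fail here.

**LEMMA 3** *Let $\Gamma$ be $\gamma$ or $\hat\gamma$, and let $\max_\Lambda\Omega_\lambda\ge a\Gamma$ on $K$. Suppose that there are positive numbers $d,\nu$, depending on the term of the sequence, such that*

$$\sqrt\Gamma+|p|+|\zeta(0)|+\|z\|_2\lesssim d,\qquad d^2+\|e\|_C\lesssim\nu,\qquad \nu^2+\nu d=o(\Gamma), \tag{19}$$

$$\int_0^1|z|^3dt+\Big|\int_0^1\sum_iT_i(t,z)u_i\,dt\Big|=o(\Gamma). \tag{20}$$

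*Then eventually $\sigma\ge a\Gamma/4$.*

*Proof.* By (4), $l'p=-\int\psi(\dot x-Ax)\,dt$. Taylor's formula and $\psi B=0$ give

$$l(p)=\tfrac12\Omega_\lambda(x,u)-\tfrac12\int\sum_i\psi E_i(x,x)u_i+O\Big(|p|^3+\int|x|^3\Big).$$

Substituting $x=\bar x+e$ in (6), we get

$$\tfrac12\Omega_\lambda(x,u)=\tfrac12\Omega_\lambda(\bar w)+\int\dot\zeta e+O(\nu d+\nu^2).$$

Since $e(0)=0$ and $\zeta(1)=0$, equation (17) yields

$$\int\dot\zeta e=-\int\zeta\dot e=-\int\sum_i\zeta D_ix\,u_i+O\Big(\nu d+\int|z|^3\Big).$$

Also $|p|^3\lesssim\nu d$. Thus (19) and (20) imply

$$\sigma\ge l(p)=\tfrac12\Omega_\lambda(\bar w)+o(\Gamma). \tag{21}$$

Suppose that $\sigma<a\Gamma/4$ on a subsequence. Then $\bar w$ violates the endpoint relations defining $K$ by $O(\sigma+|p|^2+\|e\|_C)=O(\nu)$. These relations are given by a linear map from the solutions of (5) onto a finite-dimensional space. Apply the error bound of Hoffman (1952) in that space, followed by a fixed linear right inverse of the map. We obtain a solution $w'$ of (5) with

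$$\bar w+w'\in K,\qquad \|x'\|_C+\|\dot x'\|_\infty+\|u'\|_\infty\lesssim\nu.$$

The only term of the bilinear form $\Omega_\lambda(\bar w,w')$ that contains $u$ is

$$\int\dot\zeta x'=-\zeta(0)x'(0)-\int\zeta\dot x'=O(\nu d).$$

The other terms are $O(\nu d+\nu^2)$. Hence $\Omega_\lambda(\bar w+w')=\Omega_\lambda(\bar w)+o(\Gamma)$. Moreover $\Gamma(\bar w+w')=(1+o(1))\Gamma$, because $\nu=o(\sqrt\Gamma)$. Maximizing (21) over $\Lambda$ gives $\sigma\ge(a/2-o(1))\Gamma$, a contradiction. ∎

*Proof of Theorem 2(a).* Take a weak sequence and put

$$\rho=\|x\|_C+\|u\|_\infty\to0,\qquad d=\sqrt{\hat\gamma}\lesssim\rho,\qquad \nu=\rho d.$$

By (13), integration by parts and Gronwall's lemma,

$$|\bar x(t)|+|\zeta(t)|\lesssim|Y(t)|+d.$$

By (17), $|\dot e|\lesssim|e|+\rho|\bar x|$, so $\|e\|_C\lesssim\rho d$. This proves (19) for $\Gamma=\hat\gamma$. Since $|z|+|u|\lesssim\rho$, the left side of (20) is $O(\rho\hat\gamma)$. Lemma 3 applies.

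If the entries of $B_i,D_i$ are in $H^1$, take them as the signals. Then $Y_j=W_jy-\int_0^t\dot W_jy$, so $\gamma\le\hat\gamma\lesssim\gamma$. ∎

### 2.4. An approximate Goh transformation

We now prove Theorem 1(a). The idea is to perform the Goh transformation with smoothed coefficients, choosing the smoothing anew for each term of the sequence.

Take a sequence of the given type and put $N=\gamma^{1/3}\to0$. Since $y(0)=0$ and $\frac d{dt}|y|^3\le3|y|^2|u|$,

$$\|y\|_C\lesssim N. \tag{22}$$

Let $W$ be an entry of $B_i$, $D_i$ or $E_i$. Choose $\rho>0$ and $\delta\in(0,1]$ with $\|u\|_\infty\le\rho$ and $\|u\|_1\le\rho\delta$. Put $\varepsilon=(\sqrt\gamma/\rho)^{2/3}$. By (10),

$$\inf_{S\in H^1}\Big\{\int|W-S||u|+\sqrt\gamma\,\|\dot S\|_2\Big\}\le\rho\,\varepsilon\,k_W(\varepsilon,\delta)=\rho^{1/3}k_W(\varepsilon,\delta)\,N.$$

In each of the three cases the right side can be made $o(N)$:

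- for a weak sequence take $\rho\to0$ and $\delta=1$;
- for a Pontryagin sequence take $\rho$ constant and $\delta\to0$;
- for a bounded strong sequence take $\rho$ constant and $\delta=1$, so that $\varepsilon\to0$.

For each entry choose $S$ for which the expression in braces is $o(N)$. By truncation we may assume $|S|\le\|W\|_\infty$. Summing over the entries, put

$$b=\sum|W-S|,\qquad m=1+\sum|\dot S|,\qquad d=\int b|u|+\sqrt\gamma\,\|m\|_2.$$

Then

$$\sqrt\gamma\le d=o(N),\qquad \int(b|u|+m|y|)\,dt\le d. \tag{23}$$

By a *coefficient* we now mean a linear combination of the entries $W$ with uniformly bounded, uniformly Lipschitz factors, such as the components of $\psi$. A tilde denotes the replacement of every $W$ by its $S$. Any coefficient $G$ satisfies

$$|\tilde G|\lesssim1,\qquad |G-\tilde G|\lesssim b,\qquad |d\tilde G/dt|\lesssim m.$$

The decomposition (24) below is analogous to that of a controlled path (Gubinelli, 2004).

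**LEMMA 4** *Let $Z$ be a matrix of coefficients with columns $Z_1,\dots,Z_r$, and let*

$$z=\tilde Zy+\xi,\qquad \|\xi\|_C+\|\dot\xi\|_1\lesssim d. \tag{24}$$

*Let $R_i(t,z)$ be homogeneous polynomials in $z$ of degree $s\in\{1,2\}$, with coefficients in the above sense. Suppose that, identically in $z$ and for a.e. $t$,*

$$(\partial_zR_i)Z_j=(\partial_zR_j)Z_i. \tag{25}$$

*Then, for all $\tau\in[0,1]$,*

$$\Big|\int_0^\tau\sum_iR_i(t,z)u_i\,dt\Big|\lesssim N^s\big(d+|y(\tau)|\big).$$

*Proof.* Define

$$\Psi(t,y,\xi)=\int_0^1\sum_i\tilde R_i(t,\xi+\theta\tilde Zy)\,y_i\,d\theta.$$

This is a polynomial in $(y,\xi)$ with absolutely continuous coefficients. Comparing its $y_j$-derivative with the $\theta$-derivative of $\theta\tilde R_j(t,\xi+\theta\tilde Zy)$, we find

$$\Psi_{y_j}=\tilde R_j(t,z)+\int_0^1\theta\sum_i\big((\partial_z\tilde R_i)\tilde Z_j-(\partial_z\tilde R_j)\tilde Z_i\big)y_i\,d\theta.$$

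All arguments are $O(N)$. By (25), the difference under the integral is $O(bN^{s-1})$. Hence

$$\Psi_{y_j}=R_j(t,z)+O(bN^s).$$

Moreover,

$$|\Psi|\lesssim N^s|y|,\qquad |\Psi_t|\lesssim N^sm|y|,\qquad |\Psi_\xi|\lesssim N^s.$$

Integrate $\frac d{dt}\Psi=\Psi_t+\Psi_yu+\Psi_\xi\dot\xi$ over $[0,\tau]$, and use $y(0)=0$, (23) and (24). ∎

*Proof of Theorem 1(a).* Since $u$ is bounded, $\dot x=Bu+O(|x|)$. Therefore $\xi=x-\tilde By$ satisfies

$$|\dot\xi|\lesssim b|u|+m|y|+|\xi|,\qquad |\xi(0)|\le d.$$

By Gronwall's lemma, (24) holds for $x$ with $Z=B$.

Similarly, $\zeta+\sum\psi\tilde D_jy_j$ has derivative $O(b|u|+m|y|)$, and its value at $t=1$ is $O(|y(1)|)=O(d)$. So (24) also holds for $z=(x,\zeta)$ with $Z_j=(B_j,-\psi D_j)$. Consequently,

$$\|z\|_C\lesssim N,\qquad |p|+|\zeta(0)|+\|z\|_2\lesssim d,\qquad \int|z|^3\lesssim Nd^2=o(\gamma).$$

First apply Lemma 4 to $x$, with $s=1$ and $R_i$ a fixed component of $D_ix$. Condition (25) reads $D_iB_j=D_jB_i$, which is the first part of (11). By (22),

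$$\sup_\tau\Big|\int_0^\tau\sum_iD_ix\,u_i\Big|\lesssim N^2.$$

The integrated form of (17) now gives $\|e\|_C\lesssim N^2$. Thus (19) holds with $\Gamma=\gamma=N^3$ and $\nu=N^2$.

Next apply Lemma 4 to $z=(x,\zeta)$, with $s=2$ and $R_i=T_i$. By (18),

$$(\partial_zT_i)Z_j=\psi E_i(B_j,x)+\zeta D_iB_j-\psi D_jD_ix.$$

Hence, by (11),

$$(\partial_zT_i)Z_j-(\partial_zT_j)Z_i=\psi\,\partial_xb_{ij}(t,0)\,x+\zeta\,b_{ij}(t,0)=0.$$

Since $|y(1)|\le d$, the lemma gives $\int_0^1\sum T_iu_i=O(N^2d)=o(\gamma)$. So (20) holds, and Lemma 3 yields (9). ∎

## 3. Jacobi type conditions for rough coefficients

### 3.1. The lifted form

It remains to check the sign of the second variation when $B$ cannot be differentiated. We consider a single form and omit the bars:

$$\Omega=g(x(0),x(1))+\int_0^1\big[(Qx,x)+2(Cx,u)\big]dt,\qquad \dot x=Ax+Bu. \tag{26}$$

Here $g$ is a quadratic form, and $A,Q$ are bounded and measurable. The cone $K$ is given by finitely many homogeneous linear equalities and inequalities on $(x(0),x(1))$. As in (13), let

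$$B=\sum_{j=0}^qW_jB^j,\qquad C=\sum_{j=0}^qW_jC^j,$$

with Lipschitz $B^j,C^j$. For the form (6), the rows of $C^j$ are $-\psi D_i^j$.

Replace the products $W_ju$ by independent controls $v_j$. This gives the *lifted form*

$$\hat\Omega=g+\int_0^1\Big[(Qx,x)+2\sum_j(C^jx,v_j)\Big]dt,\qquad \dot x=Ax+\sum_jB^jv_j. \tag{27}$$

Its cone $\hat K$ is defined by the same endpoint relations. The orders $\gamma$ and $\hat\gamma$ extend to it by setting $Y_j=\int_0^tv_j$ and $y=Y_0$. The signals do not occur in (27), the Goh transformation applies to it, and $\hat\gamma$ is its usual order.

Call the family $W_1,\dots,W_q$ *rough* if a relation

$$\sum_{j=0}^qc_j(t)W_j(t)=0\quad\text{a.e.},$$

with $c_j$ of bounded variation, forces all $c_j=0$ a.e. This is akin to the true roughness of Friz, Shekhar (2013).

**LEMMA 5** *If $W$ is continuous and nowhere differentiable, the family $W,W^2,\dots,W^q$ is rough for every $q$.*

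*Proof.* Suppose that $R(t,s)=\sum c_j(t)s^j$ gives a nontrivial relation. Take the $c_j$ right continuous, so that $R(t,W(t))=0$ for all $t<1$.

Let $i\ge1$ be the least integer for which $\partial_s^iR(t,W(t))$ is not identically zero on $[0,1)$. Replacing $R$ by $\partial_s^{i-1}R$, we may assume $R_s(t_*,W(t_*))\ne0$ for some $t_*<1$.

For $t,t'$ in a small right neighborhood of $t_*$, the mean value theorem gives

$$|W(t)-W(t')|\lesssim|R(t,W(t'))|=|R(t,W(t'))-R(t',W(t'))|\lesssim\sum_j|c_j(t)-c_j(t')|.$$

So $W$ has bounded variation there and is differentiable almost everywhere, a contradiction. ∎

**THEOREM 3** *Let the family of signals be rough, let $a\ge0$, and let $\Gamma$ be $\gamma$ or $\hat\gamma$. Then*

$$\Omega\ge a\Gamma\ \text{ on }K\quad\Longleftrightarrow\quad\hat\Omega\ge a\Gamma\ \text{ on }\hat K.$$

*Moreover, $\Omega\ge0$ on $K$ implies*

$$C^iB^j=(C^jB^i)^*\qquad\text{for all }i,j. \tag{28}$$

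So conditions of Goh's equality type arise here even for a scalar control.

*Proof.* The implication from right to left follows by taking $v_j=W_ju$. Assume the inequality on the left.

Let $M(t)$ be the matrix that sends $u$ to $(W_0u,\dots,W_qu)$. The trajectories of (26) are those of (27) with $\dot Y=Mu$. Roughness, applied componentwise, says that

$$c\ \text{of bounded variation},\quad M^*c=0\ \text{a.e.}\quad\Longrightarrow\quad c=0\ \text{a.e.} \tag{29}$$

The same holds on any subinterval, since $c$ can be extended by zero.

Substitute $x=\xi+\sum B^jY_j$ in (27) and integrate by parts. This is the ordinary Goh transformation, and it gives

$$\hat\Omega=\Phi\big(x(0),Y,Y(1)\big)+\int_0^1(GY,\dot Y)\,dt. \tag{30}$$

Here $G$ is the skew-symmetric Lipschitz matrix with blocks $C^iB^j-(C^jB^i)^*$. The form $\Phi$ is continuous on the Hilbert space

$$\mathcal H=\mathbb R^n\times L_2^{r(q+1)}\times\mathbb R^{r(q+1)},$$

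whose squared norm is $\hat\gamma$. The endpoint relations are given by continuous functionals on $\mathcal H$, and they define a finite-faced cone $\mathcal K\subset\mathcal H$.

*Step 1: a lower bound without constraints.* For each trajectory $w$ of (26) there is a trajectory $w'$ in a fixed finite-dimensional space, with $\|w'\|\lesssim\sqrt{\hat\gamma(w)}$, such that all constraint functionals vanish on $w-w'$. Then $\Omega(w-w')\ge0$.

Integrating $\int(GY',\dot Y)$ by parts, we see from (30) that $|\Omega(w,w')|+|\Omega(w')|\lesssim\hat\gamma(w)$. Hence $\Omega\ge-\mathrm{const}\cdot\hat\gamma$ on all trajectories. Taking $x(0)=0$, we find $\kappa>0$ such that

$$\kappa|Y(1)|^2+\int_0^1\big[(GY,\dot Y)+\kappa|Y|^2\big]dt\ge0 \tag{31}$$

whenever $\dot Y=Mu$ and $Y(0)=0$.

*Step 2: $G=0$.* We use the value function, as in Clements, Anderson (1978); compare Jacobson, Speyer (1971). By (29) with constant $c$, the system $\dot Y=Mu$ is controllable on $[0,t]$ for every $t>0$.

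Take the functional (31) with the integral restricted to $[t,1]$, and minimize it subject to $Y(t)=X$. By controllability and (31), the infimum is finite for every $X$. It is a quadratic form $(P(t)X,X)$ with symmetric $P(t)$. Indeed, the part of the functional quadratic in $u$ is nonnegative. The infimum is then the value at $u=0$ minus the squared dual Hilbert norm of a functional that depends linearly on $X$.

For $0<s<t\le1$ and every trajectory,

$$(P(s)Y(s),Y(s))\le\int_s^t\big[(GY,\dot Y)+\kappa|Y|^2\big]d\tau+(P(t)Y(t),Y(t)).$$

With $u=0$ this shows that $P(t)+\kappa tI$ is nondecreasing. So $P$ has bounded variation on $[\tau,1]$ for each $\tau>0$.

Let $s$ be a continuity point of $P$ and a Lebesgue point of $M$. Take $Y(s)=X$ and $u=h/(t-s)$, and let $t\downarrow s$. Since $G$ is skew-symmetric, we obtain at the point $s$

$$0\le\big((G+2P)X,Mh\big)+(PMh,Mh)\qquad\text{for all }X,h.$$

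Therefore $M^*(G+2P)=0$ a.e. By (29), applied to each column on $[\tau,1]$, we get $G+2P=0$ a.e. Its skew-symmetric part is $G=0$, which proves (28).

*Step 3: density.* The triples $(x(0),Y,Y(1))$ with $\dot Y=Mu$ and $Y(0)=0$ form a subspace $L\subset\mathcal H$. Let $(h_0,\phi,h_1)$ be orthogonal to $L$. Then $h_0=0$, and $c(t)=h_1+\int_t^1\phi$ satisfies $\int(c,Mu)=0$ for all $u$. By (29), $c=0$. Thus $L$ is dense in $\mathcal H$.

By Lemma 1 of Dmitruk (2008), a dense subspace meets a finite-faced cone in a dense subset of that cone. By Step 2, $\Phi\ge a\Gamma$ on $L\cap\mathcal K$. By continuity this inequality holds on $\mathcal K$, which contains the image of $\hat K$. ∎

### 3.2. The conjugate point

**COROLLARY 1** *Assume (S), let $\Lambda$ be a single point, and let the signals in (13) form a rough family.*

*a) If the zero process is a weak minimum, then (28) holds and $\hat\Omega\ge0$ on $\hat K$.*

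*b) If $\hat\Omega\ge a\hat\gamma$ on $\hat K$ for some $a>0$, the zero process is a strict weak minimum.*

*Proof.* The standard second order necessary condition says that a weak minimum satisfies $\max_\Lambda\Omega_\lambda\ge0$ on $K$ (Levitin, Milyutin, Osmolovskii, 1978). It needs only that $p$ be a $C^2$ function of $(x(0),u)\in\mathbb R^n\times L_\infty^r$, which follows from (S). Theorem 3 then gives a). Part b) follows by restricting to $v_j=W_ju$ and applying Theorem 2(a). ∎

Both conditions concern a form with Lipschitz $B^j,C^j$, so the procedure of Dmitruk (2008, Sections 2.2–2.6) can be used under its usual assumptions, imposed on the lifted form. These are (28), a fixed left endpoint, a cone given by equalities, the strengthened Legendre condition, positivity in the terminal parameter, and the controllability assumption A1 of that paper.

The Euler–Jacobi equation of the lifted form then decides as follows. If $[0,1]$ contains no point conjugate to $1$, there is a strict weak minimum. If the farthest conjugate point lies in $(0,1)$, there is no weak minimum. These points are the same for all rough families of signals. We give no such equation for signals that are neither Lipschitz nor rough.

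**EXAMPLE 1** On $[0,T]$ consider the problem

$$\dot x_1=u,\qquad \dot x_2=\varepsilon W(t)u,\qquad \dot x_3=x_1+x_2,\qquad x(0)=0,\qquad x_3(T)=0,$$

$$J=x_1(T)^2+x_2(T)^2+\int_0^T(x_1^2+x_2^2-x_3^2)\,dt\to\min.$$

The cost is itself of the form (26), so the zero process is optimal exactly when $J\ge0$ on all admissible processes.

For $\varepsilon=0$ the integral equals $\int(\dot x_3^2-x_3^2)$. The zero process is optimal if and only if $T\le\pi$, and for $T<\pi$ the form is positive with respect to $\gamma$.

If $W$ is Lipschitz, then $x_2=\varepsilon\big(Wy-\int_0^t\dot Wy\big)$. The form and the nonzero constraint functional depend continuously on $\varepsilon$ in the norm $\sqrt\gamma$. So for each $T<\pi$ optimality persists for small $\varepsilon$.

Now let $W$ be continuous and nowhere differentiable, and let $\varepsilon\ne0$. By Lemma 5 and Theorem 3 we may replace the first two equations by $\dot x_1=v_0$ and $\dot x_2=\varepsilon v_1$. The integrand equals

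$$\tfrac12\dot x_3^2+\tfrac12(x_1-x_2)^2-x_3^2,$$

and $x_1-x_2$ is now independent of $x_3$. The Euler–Jacobi equation is $\ddot x_3+2x_3=0$. The zero process is optimal if and only if

$$T\le\pi/\sqrt2,$$

however small $\varepsilon$ is.

One may take $W(t)=\sum_{j\ge1}2^{-j}\cos(2\pi2^jt)$. This function is nowhere differentiable (Hardy, 1916) and Hölder with every exponent below one, so it lies in all three classes of Theorem 1. The quadratic sufficient condition thus remains valid, while the conjugate point moves by a fixed distance under an arbitrarily small perturbation.
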